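# MULTISTAGE SADDLE PROGRAMS WITHOUT A CONSTRAINT QUALIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two players take turns choosing blocks of real variables, one maximizing and the other minimizing a concave-convex function. Under McLinden's relative interior hypothesis the order of the moves does not affect the value, and conjugacy supplies a dual problem. We study what happens without that hypothesis, when the payoff is biaffine and each player has his own convex, possibly unbounded, constraint set.

For rational polyhedral constraints the value can still be computed in polynomial time. Suppose instead that the constraints may use copies of any one non-polyhedral closed convex cone, written in suitable coordinates, and that the number of stages is unrestricted. Then distinguishing value 0 from value 1 is EXPTIME-hard, and hence impossible in polynomial time. Moreover, a problem with $O(k)$ variables can have a perturbation function with $2^{2^k}$ linear pieces, so that every semialgebraic dual which is exact for all perturbations has exponential size. Both lower bounds also hold for unconstrained concave-convex functions with Lipschitz gradient.

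For constraints consisting of rational linear and lexicographic inequalities we prove an upper bound as well. There the problem is EXPTIME-complete, although it is solvable in polynomial time for each fixed number of stages.

## CONTENTS

Introduction
A Note to the Reader
§0: Preliminaries
§1: A Doubling Operation
§2: The Size of Exact Duals
§3: Exponential Time is Necessary
§4: Piecewise Biaffine Saddle Functions
§5: An Algorithm for Semilinear Programs
Appendix: The Polyhedral Case
References

## Introduction

McLinden [15] developed a calculus of saddle functions in order to show that the dual approach to convex optimization carries over almost entirely to minimax problems. His central operation eliminates variables from a concave-convex function $K$, maximizing over some and minimizing over others. Repeating the operation produces expressions of the form

$$\sup_{x_1}\ \inf_{y_1}\ \sup_{x_2}\ \inf_{y_2}\ \cdots\ K(x_1,x_2,\dots;\,y_1,y_2,\dots). \tag{1}$$

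The calculus rests on a constraint qualification. In convex optimization it has since been learned how to do without such hypotheses. This paper asks whether the same can be done for (1), and at what cost.

We first recall the convex theory and McLinden's theorem, then describe our results, and finally indicate the earlier work on which the proofs draw.

A convex program which fails the Slater condition may have a duality gap. Borwein and Wolkowicz [4] removed the gap by facial reduction. For semidefinite programs, Ramana [17] constructed an explicit exact dual which is itself a semidefinite program of polynomial size. In that setting, then, the qualification can be dropped at polynomial cost.

For saddle functions, let $K$ be closed and proper, and let $A$ be the projection onto the variables which are not eliminated. Theorem 1.8 of [15] assumes that

$$\operatorname{range}A^*\cap\operatorname{ri}(\operatorname{dom}K^*)\neq\emptyset . \tag{2}$$

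It implies that all orders of elimination give members of one equivalence class $[AK]$, whose conjugate is $[K^*A^*]$. Thus the number of alternations in (1) is irrelevant. Juditsky and Nemirovski [12] and Schiele, Luxenberg and Boyd [21] use duality of this kind, under regularity assumptions, to convert saddle problems automatically into conic programs. McLinden showed by examples that (2) cannot simply be omitted, and that it can be weakened for polyhedral functions. His examples leave room for a more elaborate duality theory, like Ramana's, which needs no qualification.

We show that no such theory of subexponential size exists for (1). We take $K$ to be biaffine on a product of convex sets, and obtain the following results.

1. *Exact duals (§2).* Let $Q$ be any non-polyhedral closed convex cone, for instance the second-order cone in $\mathbb R^3$. Using linear inequalities and copies of $Q$, one can write a problem with $O(k)$ variables and constraints whose perturbation function has $2^{2^k}$ linear pieces. Every representation of this function by a single maximization or minimization with polynomial data has size exponential in $k$. The representation need not be convex.

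2. *Time (§3).* For the same class, with $Q$ in suitable coordinates, it is EXPTIME-hard to tell whether the value is 0 or 1. Hence no polynomial-time algorithm exists. This conclusion uses no unproved hypothesis.

3. *An upper bound (§§4 and 5).* The constructions need only linear and lexicographic inequalities. For rational constraints of this kind the value can be computed in exponential time, so the problem is EXPTIME-complete. For each fixed number of stages it can be computed in polynomial time.

4. *The polyhedral case (Appendix).* For rational polyhedral constraints the value can be computed in polynomial time, for any number of stages and with no qualification.

Apart from questions of rationality, polyhedrality is therefore exactly the dividing line among closed convex cones. The lower bounds also hold for finite, unconstrained concave-convex functions with Lipschitz gradient. They use unbounded variables and an unbounded number of stages. We do not prove an exponential upper bound for arbitrary second-order cone constraints.

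The main new tool is Lemma 1.1, which obtains two membership tests for a convex set from a single occurrence of its indicator function. Doubling a formula by quantifiers is a classical device; see Savitch [20], Fischer and Rabin [8], and Davenport and Heintz [6]. In those works the universal player makes a discrete choice, and there is no concave-convex structure. That structure is also absent from the hardness results of Jeroslow [11] for multilevel programs, Sontag [23] for real addition, and Bernasconi et al. [3] for min-max optimization. Lemma 1.1 makes the same choice by means of Lagrange multipliers, while preserving concavity-convexity. Marathe, Hunt and Ravi [14] proved PSPACE-hardness for hierarchically specified linear programs, which are close to the recursions of §1. Other borrowed techniques are credited where they are used.

## A Note to the Reader

As in [15], a number such as (19.3) refers to a result in Rockafellar [18]. Single numbers in parentheses refer to our own formulas.

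The indicator $\delta(\cdot\,|S)$ equals 0 on $S$ and $+\infty$ elsewhere. The letter $c$ denotes positive absolute constants, which may differ between occurrences. Running times refer to Turing machines with rational data written in binary, and hardness refers to polynomial-time reductions.

## §0. Preliminaries

A *multistage saddle program*, or simply a *program*, has blocks of real variables $z_1,\dots,z_s$, called *stages*. Each belongs to the maximizer or to the minimizer. We write $x$ for the maximizer's variables, $y$ for the minimizer's, and $n$ for the total number of variables.

The data are nonempty convex sets $C$ and $D$ and a function $B(x,y)$ which is affine in each argument. Put

$$K(x,y)=\begin{cases}B(x,y)&\text{if }x\in C,\ y\in D,\\ +\infty&\text{if }x\in C,\ y\notin D,\\ -\infty&\text{if }x\notin C.\end{cases}$$

Let $V_s=K$. Define $V_{j-1}(z_1,\dots,z_{j-1})$ to be the supremum or infimum of $V_j$ over $z_j$, according to the owner of $z_j$. By (5.5) and (5.7), each $V_j$ is concave-convex. The *value* of the program is $V_0$. If $z_1$ is regarded as a parameter, $V_1$ is the *perturbation function*.

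If $C$ and $D$ are closed, then $K$ is closed and proper, and the members of $[K]$ differ only where both $x\notin C$ and $y\notin D$ (34.2.4). The choice of a member plays no part in our results.

**LEMMA 0.1.** *Changing $K$ at points where both $x\notin C$ and $y\notin D$ changes neither $V_0$ nor $V_1$.*

PROOF. Call a player feasible at $(z_1,\dots,z_j)$ if his moves so far extend to a point of his set. If exactly one player is feasible, he can remain so and obtain the infinite payoff in his favor. Thus $V_j$ is unchanged at such positions. One move can make at most one player infeasible, so backward induction shows that $V_j$ is also unchanged where both are feasible. ∎

A program is *over* a cone $Q$ if each of $C$ and $D$ is defined by finitely many weak linear inequalities and finitely many conditions that an affine image of the player's variables lie in $Q$.

The *lexicographic inequality* $(\ell_1,\dots,\ell_r)\succeq0$, for affine functions $\ell_i$, means that the first nonzero entry, if there is one, is positive. Its solution set is convex. Weak and strict linear inequalities are special cases. A program is *semilinear* if $C$ and $D$ are given by finitely many lexicographic inequalities and all data are rational.

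We use the following theorem of Mirkil [16]: a closed convex cone in $\mathbb R^m$ is polyhedral if all its two-dimensional linear images are closed.

**LEMMA 0.2.** *Let $Q$ be a non-polyhedral closed convex cone. In suitable linear coordinates $\zeta=(\zeta_1,\zeta_2,\dots)$, the following hold:*

(a) *$\zeta_1\ge0$ on $Q$;*

(b) *$\zeta_2\le0$ on $Q\cap\{\zeta_1=0\}$;*

(c) *$\zeta_2$ is unbounded above on $Q\cap\{\zeta_1=b\}$ for each $b>0$.*

PROOF. Let $\Pi\subset\mathbb R^2$ be a linear image of $Q$ which is not closed. It has nonempty interior, since convex cones of lower dimension containing the origin are closed. Choose $e\in\operatorname{cl}\Pi\setminus\Pi$. A supporting line at $e$ passes through the origin, so we may arrange that $e=(0,1)$ and $\Pi\subset\{\zeta_1\ge0\}$.

No positive multiple of $e$ lies in $\Pi$, which gives (b). Interior points of $\Pi$ tend to $e$, and rescaling them to have $\zeta_1=b$ gives (c). Pull back these two coordinates and complete them to a coordinate system. ∎

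For the cone $\{w:w_0\ge(w_1^2+w_2^2)^{1/2}\}$ one can take $\zeta_1=w_0-w_1$ and $\zeta_2=w_2$. In this case the change of coordinates is rational.

For $b\ge0$ define

$$Z(b)=\begin{cases}\mathbb R^d&\text{if }b>0,\\ \{0\}&\text{if }b=0.\end{cases}$$

By Lemma 0.2, the set $\{(b,\nu):b\ge0,\ \nu\in Z(b)\}$ is the projection of the closed convex set

$$\zeta\in Q,\qquad b=\zeta_1,\qquad -\zeta_2\le\nu_i\le\zeta_2\quad(i=1,\dots,d). \tag{3}$$

It is also defined directly by the lexicographic inequalities

$$(b,\nu_i)\succeq0,\qquad (b,-\nu_i)\succeq0\quad(i=1,\dots,d). \tag{4}$$

## §1. A Doubling Operation

In this section we show that a few extra stages allow a convex set to be used twice while being written only once. From now on $Q$ is a fixed non-polyhedral closed convex cone, in the coordinates of Lemma 0.2.

**LEMMA 1.1.** *For $S\subset\mathbb R^d$ and $q',q''\in\mathbb R^d$,*

$$\sup_{b\ge0}\ \inf_{p\in\mathbb R^d}\ \sup_{\mu\in\mathbb R^d}\ \inf_{t\in\mathbb R}\ \sup_{\nu\in Z(b)}\Big\{\langle\mu,p-q'\rangle-tb+\langle\nu,p-q''\rangle+\delta(p|S)\Big\}=\delta(q'|S)+\delta(q''|S).$$

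PROOF. Let $W(b)$ be the result of the four inner operations.

If $b=0$, then $\nu=0$ and $t$ has no effect. The supremum over $\mu$ forces $p=q'$, so $W(0)=\delta(q'|S)$.

If $b>0$, the supremum over $\nu$ is $+\infty$ unless $p=q''\in S$. In that event it equals $\langle\mu,p-q'\rangle-tb$, whose infimum over $t$ is $-\infty$ for every $\mu$. Hence $W(b)=-\infty$ if $q''\in S$, and $W(b)=+\infty$ otherwise.

Taking the supremum over $b$ gives the formula. ∎

Here $\mu$ and $\nu$ are multipliers for the equations $p=q'$ and $p=q''$. By choosing $b=0$ or $b>0$, the maximizer decides which equation is enforced.

**THEOREM 1.2.** *Let $S_0\subset\mathbb R^d$ and $P_1,\dots,P_k\subset\mathbb R^{3d}$ be polyhedra. Define*

$$S_j=\{p:(p,q',q'')\in P_j\text{ for some }q',q''\in S_{j-1}\},$$

*and assume $S_k\ne\emptyset$. Then there is a program over $Q$, with $D$ polyhedral and the first stage belonging to the minimizer, such that $V_1=\delta(\cdot\,|S_k)$.*

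*It has $6k+1$ stages and $O(kd)$ variables. Its constraints are those of $S_0,P_1,\dots,P_k$, each written once, together with $O(kd)$ others. All new coefficients are $0$ or $\pm1$. For rational data the same holds with a semilinear program.*

PROOF. The minimizer first chooses $p_k$. Then come rounds $j=k,k-1,\dots,1$, each with the six stages

$$(q_j',q_j''),\qquad b_j,\qquad p_{j-1},\qquad \mu_j,\qquad t_j,\qquad(\nu_j,\zeta^j).$$

These belong alternately to the minimizer and the maximizer. The set $C$ is defined by a copy of (3) for each $(b_j,\nu_j,\zeta^j)$. The set $D$ is defined by $p_0\in S_0$ and $(p_j,q_j',q_j'')\in P_j$ for all $j$. Both sets are nonempty. The payoff is

$$B=\sum_{j=1}^k\Big(\langle\mu_j,p_{j-1}-q_j'\rangle-t_jb_j+\langle\nu_j,p_{j-1}-q_j''\rangle\Big).$$

Each product pairs a variable of the maximizer with one of the minimizer, so $B$ is biaffine.

Since $K=-\infty$ for $x\notin C$, we may restrict the maximizer to $b_j\ge0$ and $\nu_j\in Z(b_j)$, and use the payoff $B+\delta(y|D)$. Let $W_j(p_j)$ be the value of rounds $j,\dots,1$, counting only their own payoff terms and constraints and the constraint $p_0\in S_0$. Then $W_0=\delta(\cdot\,|S_0)$.

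Suppose $W_{j-1}=\delta(\cdot\,|S_{j-1})$. A choice with $(p_j,q_j',q_j'')\notin P_j$ yields $+\infty$. For every other choice, Lemma 1.1 evaluates the rest of the round. Therefore

$$W_j(p)=\inf\{\delta(q'|S_{j-1})+\delta(q''|S_{j-1}):(p,q',q'')\in P_j\}=\delta(p|S_j).$$

For the semilinear version, omit $\zeta^j$ and use (4) in place of (3). ∎

For $R\subset\mathbb R^d\times\mathbb R^d$, let $R^T$ be the set of pairs $(\xi_0,\xi_T)$ which are joined by a chain with $(\xi_{i-1},\xi_i)\in R$ for $i=1,\dots,T$.

**COROLLARY 1.2.1.** *Let $R$ and $E$ be polyhedra in $\mathbb R^d\times\mathbb R^d$, let $\ell$ be linear, and put $T=2^k$. If $E\cap R^T\ne\emptyset$, there is a program as in Theorem 1.2, containing the constraints of $R$ and $E$ once each, for which*

$$V_1=\ell+\delta(\cdot\,|E\cap R^T).$$

PROOF. Take $S_0=R$, and let each $P_j$ be the subspace of triples $((\xi,\xi''),(\xi,\xi'),(\xi',\xi''))$. Then $S_j=R^{2^j}$. Add the constraint $p_k\in E$ and the payoff term $\ell(p_k)$. ∎

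The constraints can be removed by means of the augmented Lagrangian [19].

**LEMMA 1.3.** *For a program over $Q$ there is a finite function $\Phi$ with Lipschitz gradient, concave in $(x,\lambda')$ and convex in $(y,\lambda)$, such that*

$$K(x,y)=\sup_{\lambda'}\inf_\lambda\Phi(x,\lambda';y,\lambda).$$

*There is one block of new variables for each constraint. The function $\Phi$ is a quadratic polynomial plus a linear combination of squared distances from affine expressions to $Q$ or to a half-line.*

PROOF. Write $C=\{x:f(x)\in F\}$ and $D=\{y:g(y)\in G\}$, where $f,g$ are affine and $F,G$ are products of half-lines and copies of $Q$. Put

$$\Lambda_F(w,\lambda)=\tfrac12|\lambda|^2-\tfrac12\operatorname{dist}(w-\lambda,F)^2=\sup_{v\in F}\big\{\langle\lambda,w-v\rangle-\tfrac12|w-v|^2\big\}.$$

The first expression is concave in $w$ and has Lipschitz gradient. The second is convex in $\lambda$. Its infimum over $\lambda$ is 0 if $w\in F$, and is $-\infty$ otherwise, by strong separation. Now take

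$$\Phi=B(x,y)+\Lambda_F(f(x),\lambda)-\Lambda_G(g(y),\lambda').\qquad∎$$

## §2. The Size of Exact Duals

We apply §1 to a folding construction of the kind used by Ben-Tal and Nemirovski [2] and Yarotsky [25]. Let $\varphi_T$ be the piecewise linear function on $[0,1]$ which interpolates $u^2$ at the multiples of $2^{-T}$.

**THEOREM 2.1.** *For each $k$ there is a program over $Q$, with $O(k)$ variables and constraints and bounded integer coefficients, whose perturbation function equals $\varphi_{2^k}$ on $[0,1]$. The same function arises from a semilinear program, and from an unconstrained problem as in Lemma 1.3, each with $O(k)$ variables.*

PROOF. Let $R$ consist of the pairs $((u,\gamma),(u',\gamma'))$ satisfying

$$0\le u'\le\tau(u):=\min(2u,2-2u),\qquad 4\gamma=u'+\gamma'.$$

For $u\in[0,1]$, let $h_T(u)$ be the largest $\gamma_0$ among chains of length $T$ with $u_0=u$ and $\gamma_T=0$. Then $h_0=0$ and

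$$h_T(u)=\tfrac14\max\{u'+h_{T-1}(u'):0\le u'\le\tau(u)\}.$$

We claim that $h_T(u)=u-\varphi_T(u)$. This holds for $T=0$. If it holds for $T-1$, the function being maximized interpolates $2u'-u'^2$. It is therefore increasing, and the maximum occurs at $u'=\tau(u)$. The map $\tau$ sends each dyadic interval of length $2^{-T}$ affinely onto one of twice that length, and $(2\tau-\tau^2)/4=u-u^2$. The claim follows.

Apply Corollary 1.2.1 with $E=\{\gamma_T=0\}$ and $\ell=u_0-\gamma_0$. Make $u_0$ a separate first stage, and let the minimizer then choose the remaining coordinates. Lemma 1.3 gives the unconstrained version. ∎

For $m$ polynomials of degree at most $d$ on $\mathbb R^N$, the sets on which they have prescribed signs have altogether at most $(cmd)^N$ connected components [1]. This yields the following bound.

**THEOREM 2.2.** *Suppose that*

$$\varphi_{2^k}(u)=\sup\{f(u,w):(u,w)\in E\}\qquad\text{for all }u\in[0,1],$$

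*or that the same holds with an infimum. Assume that $E\subset\mathbb R^N$ is defined by a Boolean combination of $m\ge1$ polynomial inequalities. Assume also that these polynomials and the polynomial $f$ have degree at most $d\ge1$, with arbitrary real coefficients. Then*

$$N\log(2md)\ge c\,2^k .$$

PROOF. Put $T=2^k$ and $\psi(u)=u^2+4^{-T-2}$. The difference $\varphi_T(u)-u^2$ vanishes at the interpolation points and equals $4^{-T-1}$ midway between consecutive ones. Hence each of the subsets $\{\varphi_T>\psi\}$ and $\{\varphi_T<\psi\}$ of $[0,1]$ has at least $2^T$ components.

In the case of a supremum, the first subset is the projection of

$$\{(u,w)\in E:0\le u\le1,\ f(u,w)>\psi(u)\}.$$

Projection cannot increase the number of components, so $2^T\le(cmd)^N$. In the case of an infimum, reverse the strict inequality. ∎

In particular, suppose the representation is a semidefinite program in an $r\times r$ matrix variable, with data affine in $u$. Positive semidefiniteness is expressed by $r$ inequalities of degree at most $r$, and the linear equations can be combined into one sum of squares. Therefore $r^2\log(2r)\ge c\,2^k$.

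## §3. Exponential Time is Necessary

We now represent a computation of exponential length by a power of one polyhedral relation. The first lemma is a variant of the simulation of Siegelmann and Sontag [22]. We write $w_+$ for the coordinatewise positive part and $\mathbf 1$ for the vector of ones.

Fix a one-tape Turing machine with alphabet $\{0,1\}$ and blank symbol 0. Halting configurations are left unchanged by further steps. The *code* of a configuration is $(e,l,r)$. Here $e$ is the unit vector of the state, and

$$l=\sum_{i\ge1}2\alpha_i3^{-i},\qquad r=\sum_{i\ge1}2\beta_i3^{-i}.$$

The $\alpha_i$ are the symbols to the left of the head, read outward, and the $\beta_i$ are the symbols from the head rightward.

**LEMMA 3.1.** *There are a rational matrix $A$ and a rational vector $a$ with the following property. If $w_t=(Aw_{t-1}+a)_+$ and the first block of $w_0$ is the code of a configuration, then the first block of $w_{4t}$ is the code after $t$ steps.*

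PROOF. Use four blocks of coordinates, each computed from its predecessor in cyclic order.

The second block contains a copy of the code and the numbers $(3l-1)_+$, $(3l-2)_+$, $(3r-1)_+$, $(3r-2)_+$. The symbols $\alpha_1$ and $\beta_1$ are differences of these numbers.

For each triple $\kappa$ consisting of a state and values of $\alpha_1,\beta_1$, the next code is an affine function $F_\kappa$ of the present one. The number $m_\kappa$ of entries in which $\kappa$ disagrees with the present configuration is an affine function of the second block. Choose an integer $M\ge1$ bounding all coordinates of all $F_\kappa$ on the unit cube.

The third block contains the vectors $(F_\kappa-Mm_\kappa\mathbf 1)_+$. One of them is the next code, and the others vanish. The fourth block contains their sum, and the first block copies the fourth. ∎

The graph of this recursion is not convex. We enforce it by adjoining dual variables and requiring a zero duality gap. Tarasov and Vyalyi [24] used a related idea for arithmetic circuits.

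**LEMMA 3.2.** *Given rational $A$ and $a$, there is a rational polyhedral relation $R$ on triples $\xi=(w,\pi,\gamma)$ with the following property. For every $\bar w$ and $T\ge1$ there is a chain $\xi_0,\dots,\xi_T$ satisfying the linear end conditions*

$$w_0=\bar w,\qquad\gamma_0=\langle\pi_0,A\bar w\rangle,\qquad\pi_T=0,\qquad\gamma_T=0. \tag{5}$$

*Every such chain satisfies $w_t=(Aw_{t-1}+a)_+$ for all $t$.*

PROOF. Choose a rational $\varepsilon>0$ such that $\varepsilon|A^*\pi|_\infty\le\frac12$ whenever $|\pi|_\infty\le2$. Let $(\xi,\xi')\in R$ mean that

$$w'\ge0,\qquad w'\ge Aw+a,\qquad|\pi'|_\infty\le2,$$

$$0\le\pi\le\mathbf 1+\varepsilon A^*\pi',\qquad\gamma=\langle\mathbf 1,w'\rangle-\langle\pi,a\rangle+\varepsilon\gamma'.$$

Put $\Delta(\xi)=\gamma-\langle\pi,Aw\rangle$. On $R$ we have

$$\Delta(\xi)-\varepsilon\Delta(\xi')=\langle\mathbf 1+\varepsilon A^*\pi'-\pi,\ w'\rangle+\langle\pi,\ w'-Aw-a\rangle. \tag{6}$$

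All four vectors on the right are nonnegative.

The conditions (5) give $\Delta(\xi_0)=\Delta(\xi_T)=0$. Summing (6) along the chain with weights $\varepsilon^{t-1}$ shows that its right side vanishes at every step. In each coordinate the two multipliers have sum at least $\frac12$. Hence one of $w'_i$ and $(w'-Aw-a)_i$ is zero, which means that $w'=(Aw+a)_+$.

For existence, let the $w_t$ follow the recursion, and work backward from $\pi_T=0$, $\gamma_T=0$. Put $\pi_i=(\mathbf 1+\varepsilon A^*\pi')_i$ if $w'_i>0$, and $\pi_i=0$ otherwise. Define $\gamma$ by its equation. Then $0\le\pi_i\le\frac32$, each step belongs to $R$, and (6) vanishes. Thus $\Delta(\xi_0)=0$, as required. ∎

**THEOREM 3.3.** *For each language in EXPTIME there is a polynomial-time map from words to programs over $Q$, with rational data and polyhedral $D$, such that the value is 1 for words in the language and 0 for all others. The same holds for semilinear programs.*

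PROOF. After recoding the alphabet, take a machine as above which decides the language in $2^{p(|\omega|)}$ steps, where $p$ is a polynomial. For a word $\omega$, put $k=p(|\omega|)+2$ and $T=2^k$. Let $\bar w$ be its initial code, padded with zeros.

Apply Corollary 1.2.1 to the relation $R$ of Lemmas 3.1 and 3.2. Let $E$ be given by (5), and let $\ell$ be the coordinate of the first block of $w_T$ which indicates the accepting state. By the two lemmas, $E\cap R^T$ is nonempty and $\ell$ is constant on it. This constant is 1 or 0 according as $\omega$ is accepted or rejected, and it is the value of the program.

The relation $R$ is fixed, while $k$ and the length of $\bar w$ are polynomial in $|\omega|$. Hence the program can be written down in polynomial time. ∎

**COROLLARY 3.3.1.** *For neither class in Theorem 3.3 is there a polynomial-time algorithm which approximates every finite value with error less than $\frac12$. The same holds for unconstrained problems (1) whose payoff has the form described in Lemma 1.3, with rational data and $Q$ the second-order cone in $\mathbb R^3$.*

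PROOF. By Theorem 3.3 and Lemma 1.3, such an algorithm would give $\mathrm P=\mathrm{EXPTIME}$. This contradicts the time hierarchy theorem. ∎

## §4. Piecewise Biaffine Saddle Functions

We turn to upper bounds. This section identifies a class of saddle functions, not necessarily closed or proper, which is preserved by elimination of variables without any qualification. The estimates resemble those of Ferrante and Rackoff [7] for linear formulas. Here products of variables occur, and concavity-convexity keeps the pieces polyhedral.

All spaces have dimension at most $n$, and $N\ge n\ge2$. A rational vector has *height at most $N$* if it equals $p/q$, where $p$ is an integer vector, $q$ is a positive integer, and $|p|_\infty,q\le N$.

An *$N$-form* is an affine function with integer coefficients of absolute value at most $N$. An *$N$-cell* is a maximal set on which every $N$-form has constant sign. Each cell is relatively open, convex, and contained in an orthant.

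We use a standard consequence of Cramer's rule. Let a nonempty subset of an orthant be defined by equations and strict inequalities in $N$-forms. Then the vertices of its closure have height at most $N^{cn}$, as do suitable integer generators of the recession cone. The set itself also contains a point of height at most $N^{cn}$. To obtain one, homogenize and add a maximal independent family of integer generators of the resulting cone.

A function $V(x,y)$ has *height at most $N$* if on each product of two $N$-cells it is identically $+\infty$, identically $-\infty$, or given by a biaffine formula whose coefficient vector has height at most $N$.

**THEOREM 4.1.** *Let $V$ be concave in $x$, convex in $(y,t)$, and of height at most $N$, where $t\in\mathbb R^p$. Then*

$$U(x,y)=\inf_tV(x,y,t)$$

*has height at most $N^{cn^2}$. The corresponding statement holds for a supremum over concave variables.*

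PROOF. Call an affine map $\rho$ a *root* if $t=\rho(y)$ solves $p$ equations $f(y,t)=0$, where the $f$ are $N$-forms with linearly independent $t$-parts.

Let $\kappa$ be an $N$-cell in $(y,t)$-space. Write $\kappa_y$ for its fiber over $y$, and $P_y$ for the fiber of its closure. If $P_y$ is nonempty, it is the convex hull of the points $\rho(y)$ which it contains, plus a cone independent of $y$. This cone has integer generators $e$ of height at most $N^{cn}$.

The fiber $\kappa_y$ is nonempty exactly when $P_y$ is nonempty and no $N$-form which is nonzero on $\kappa$ vanishes throughout $\{y\}\times P_y$. In that case $P_y=\operatorname{cl}\kappa_y$. Consequently the signs of the functions $f(y,\rho(y))$ determine which fibers are nonempty and which roots lie in their closures.

Choose $N_1=N^{cn}$ so large that these signs are constant on each $N_1$-cell $\tau$ of $y$-space. If $F$ is one of the biaffine formulas for $V$, its derivative in a direction $(0,e)$ of $(y,t)$-space is an affine function of $x$ alone. We may assume that all these derivatives have constant sign on each $N_1$-cell $\sigma$ of $x$-space.

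Minimize over each fiber separately. It follows that on $\sigma\times\tau$ the function $U$ is identically $+\infty$, identically $-\infty$, or the minimum of a fixed finite list of biaffine functions

$$G_i(x,y)=F(x,y,\rho(y)).$$

Their coefficient vectors have height at most $N^{cn}$.

In the last case, fix $x\in\sigma$. The function $U(x,\cdot)$ is convex. On $\tau$ it is also concave, being a minimum of affine functions, and so it is affine there. Choose $y^0\in\tau$, independently of $x$, with height at most $N_1^{cn}$.

If $G_i(x,y^0)=U(x,y^0)$, then the nonnegative affine function $G_i(x,\cdot)-U(x,\cdot)$ vanishes at a point of the relatively open set $\tau$. It therefore vanishes on all of $\tau$. Thus a formula valid on $\{x\}\times\tau$ is selected by the signs of the affine functions

$$G_i(\cdot,y^0)-G_{i'}(\cdot,y^0).$$

These are multiples of $N^{cn^2}$-forms, which proves the assertion. For a supremum, apply it to $-V$ with the arguments interchanged. ∎

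An infimum need not be attained. To avoid the ties which this can cause, we compare values with an irrational number.

**LEMMA 4.2.** *Let $V$, $x$ and $y$ have height at most $H\ge n$. If $\inf_tV(x,y,t)<\sqrt2$, then $V(x,y,t)<\sqrt2$ for some $t$ such that $(y,t)$ has height at most $H^{cn}$. The corresponding statement holds for a supremum exceeding $\sqrt2$.*

PROOF. Choose an $H$-cell whose fiber over $y$ contains a point where $V(x,y,\cdot)<\sqrt2$. The fiber is defined by $H^c$-forms, so it contains a point $t^0$ of height at most $H^{cn}$. If $V=-\infty$ there, use $t^0$.

Otherwise $V(x,y,\cdot)$ agrees on the fiber with an affine function $\phi$ whose coefficient vector has height at most $H^c$. Either $\phi<\sqrt2$ at a vertex of the closure, or $\phi$ decreases along one of the integer recession directions. In both cases the closure contains a point $t^1$ of height at most $H^{cn}$ with $\phi(t^1)<\sqrt2$.

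A rational number with denominator $q$ differs from $\sqrt2$ by at least $1/(4q^2)$. Hence $\sqrt2-\phi(t^1)\ge H^{-cn}$. Take $t=(1-\theta)t^1+\theta t^0$, where $\theta=H^{-c'n}$ and $c'$ is a sufficiently large integer constant. This point lies in the fiber by (6.1) and has the required properties. The proof for a supremum is the same. ∎

## §5. An Algorithm for Semilinear Programs

The bounds of §4 leave doubly exponentially many candidates for each move. We search among them by passing separating inequalities from later stages to earlier ones. Their coefficients are controlled by the rounding method of Frank and Tardos [9], in the following form.

**LEMMA 5.1.** *Let $g$ be a rational affine function, let $y$ be a rational point with $g(y)>0$, and let $H\ge2$ be an integer. One can find in polynomial time an $H^{cn^3}$-form $g'$ such that $g'(y)>0$, and such that $g'(\tilde y)\le0$ whenever $\tilde y$ has height at most $H$ and $g(\tilde y)\le0$.*

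PROOF. Write $g(y)=\langle w,p\rangle$, where $p=(1,y)\in\mathbb Q^m$, and scale so that $|w|_\infty=1$. Put $M=mH$ and $\varepsilon=1/(2M)$. By induction on the number of nonzero coordinates of $w$, we construct $w'$ satisfying:

(a) $|w'|_\infty\le2$;

(b) $\langle w',p\rangle\ge\langle w,p\rangle$;

(c) $\langle w',b\rangle\le0$ for every integer vector $b$ with $|b|_1\le M$ and $\langle w,b\rangle\le0$.

By [13, Proposition 1.39], we can find in polynomial time an integer $q$ and an integer vector $v$ with

$$qw=v+r,\qquad|r|_\infty\le\varepsilon,\qquad1\le q\le2^{m^2}\varepsilon^{-m}.$$

Then $|v|_\infty\le q$, and $r_i=0$ whenever $w_i\in\{0,1,-1\}$. If $r=0$, take $w'=v/q$. Otherwise apply the induction hypothesis to $r/|r|_\infty$, obtaining $r'$, and put

$$w'=(v+\theta r')/q.$$

Here $\theta=\varepsilon$ if $\langle r',p\rangle\ge0$, and $\theta=0$ otherwise. Property (a) is immediate. Property (b) follows from $\langle r,p\rangle\le|r|_\infty\langle r',p\rangle\le\theta\langle r',p\rangle$.

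For $b$ as in (c), we have $|\langle r,b\rangle|\le\frac12$, so the integer $\langle v,b\rangle$ is nonpositive. If it is negative, (c) follows from $|\theta\langle r',b\rangle|\le1$. If it is zero, then $\langle r,b\rangle\le0$, and (c) follows by induction.

There are at most $m$ steps, and the bit lengths of the normalized remainders do not increase. Each step multiplies the common denominator of the output by at most $2Mq$. Clearing this denominator gives $g'$. ∎

**THEOREM 5.2.** *The value of a semilinear program with $n$ variables and input length $L$ can be computed exactly in time $(n^nL)^{O(n)}$. For each fixed number of stages, it can be computed in time polynomial in $L$.*

PROOF. The function $K$ has height at most $N$, with $\log N$ polynomial in $L$. By Theorem 4.1, every $V_j$ has height at most

$$\bar N=N^{(cn^2)^s}.$$

At rational positions its values are therefore rational or infinite. Say that the maximizer *wins* at such a position if $V_j>\sqrt2$, and that the minimizer wins if $V_j<\sqrt2$.

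We define a recursive procedure. Its input is a rational position $(x,y)$ after stage $j$ and an integer $H\ge2$. It returns the winner and a *cut* against the loser. If the loser is the minimizer, the cut is an affine function $g$ such that

$$g(y)>0,\qquad g(\tilde y)\le0\ \text{ for every }\tilde y\text{ of height at most }H\text{ with }V_j(x,\tilde y)<\sqrt2. \tag{7}$$

A cut against the maximizer is defined symmetrically. Before returning a cut we apply Lemma 5.1. Its coefficients are then integers bounded by $H^{cn^3}$, whatever the height of the position.

*The last stage.* Suppose $x\notin C$. Then the maximizer loses. In some violated constraint, scaled to have integer coefficients, the first nonzero entry is $\ell_i(x)<0$. Use

$$g=-\sum_{m\le i}M^{i-m}\ell_m .$$

At points of height at most $H$, each nonzero $|\ell_m|$ lies between $1/H$ and $(n+1)NH$. Hence $M=i(n+1)NH^2$ makes $g$ a cut.

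The case $x\in C$, $y\notin D$ is symmetric. If both points are feasible, choose a rational $r$ strictly between $B(x,y)$ and $\sqrt2$. Use $B(x,\cdot)-r$ if the minimizer loses, and $r-B(\cdot,y)$ if the maximizer loses.

*The recursive step.* Suppose the next move $t$ belongs to the minimizer; the other case is symmetric. Let $H_0$ be the maximum of $H$, $\bar N$, and the heights of $x$ and $y$. Let $H_1=H_0^{cn}$ be the bound from Lemma 4.2. We call the procedure at positions $(x,y,t)$, always with parameter $H_1$.

If one call is won by the minimizer, then he wins at $(x,y)$. The cut against the maximizer remains valid, because $V_j(\cdot,y)\le V_{j+1}(\cdot,y,t)$.

Otherwise the calls return cuts $g_1,g_2,\dots$ in the variables $(y,t)$. Suppose we reach a point where the inequalities $g_i(y,t)\le0$ have no common solution $t$. By Farkas' lemma, some nonnegative combination $g$ of the cuts is independent of $t$ and positive at $y$. It can be found by linear programming.

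By Lemma 4.2, each $\tilde y$ of height at most $H_0$ with $V_j(x,\tilde y)<\sqrt2$ has a winning extension of height at most $H_1$. This extension satisfies every cut, so $g(\tilde y)\le0$. In particular, $y$ is not such a point. Thus the maximizer wins at $(x,y)$, and $g$ satisfies (7).

It remains to choose the calls so that one of these two outcomes occurs quickly.

*Arbitrarily many stages.* Split all stages into scalar ones, so that $s=n$. Start with the valid inequalities $\pm t-H_1\le0$. Always make the next call at the midpoint of the interval of $t$'s allowed by the present inequalities.

Each new cut at least halves this interval. Its endpoints have height at most $H_2=H_1^{cn^3}$, so its length is zero or at least $H_2^{-2}$. After $O(\log H_2)$ calls it contains at most one point. One further call finds a winning move or empties it.

From one level of the recursion to the next, $\log H_0$ increases by a factor of at most $n^{O(1)}$. All bit lengths, and the number of calls made at each position, are therefore at most $n^{O(n)}L^{O(1)}$. The depth is $n$, so the total time is $(n^nL)^{O(n)}$.

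*A fixed number of stages.* Keep the original blocks. By [10, Theorem 6.4.1], an oracle-polynomial algorithm finds a point in a rational polyhedron, or declares it empty, given a separation oracle and a bound on the lengths of its defining inequalities. Run this algorithm in $t$-space, answering queries by recursive calls and stopping if a winning move is found. Also test any point which it outputs.

If no winning move is found, all the answers are valid separations for the polyhedron defined by the collected cuts, and no tested point belongs to it. That polyhedron must therefore be empty. Each level increases the bit lengths and the running time only polynomially, and $\log\bar N$ is polynomial for fixed $s$.

*The exact value.* Adding a rational $r$ to $B$ lets us test whether $V_0+r>\sqrt2$. The value is infinite or has height at most $\bar N$. Two tests detect infinite values, and $O(\log\bar N)$ further tests locate a finite value within $\frac14\bar N^{-2}$. Continued fractions then recover it. The constants $r$ have $O(\log\bar N)$ bits, so both time bounds are preserved. ∎

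**COROLLARY 5.2.1.** *Deciding whether a semilinear program has positive value is EXPTIME-complete.*

PROOF. Combine Theorems 3.3 and 5.2. ∎

## Appendix: The Polyhedral Case

Suppose now that $C$ and $D$ are rational polyhedra and that $B$ is rational. The order of the moves can still matter, as the unconstrained payoff $x-y$ shows. We prove that one linear program nevertheless determines the value.

Let $v(r_1,\dots,r_s)$ be the value obtained when the $j$-th extremum is restricted to $|z_j|_\infty\le r_j$. Each $r_j$ is a positive integer or $\infty$.

**LEMMA A.1.** *For rational polyhedral data,*

$$V_0=\lim_{r_1\to\infty}\cdots\lim_{r_s\to\infty}v(r_1,\dots,r_s).$$

PROOF. The function $K$ is concave-convex, of finite height, upper semicontinuous in $x$, and lower semicontinuous in $y$. We claim that each restricted or unrestricted extremum preserves these four properties.

Consider an infimum over $t$. Setting the function equal to $+\infty$ for $|t|_\infty>r$ preserves the properties, so it suffices to treat the unrestricted case. The first two are preserved by (5.5), (5.7) and Theorem 4.1. An infimum of upper semicontinuous functions is upper semicontinuous.

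For fixed $x$, the epigraph is closed, convex, and a finite union of polyhedra. It is therefore a polyhedron (19.6). Its projection is a polyhedron (19.3) and, being closed, is the epigraph of the infimum. This proves the claim for infima, and suprema are symmetric.

Now let $r_j\to\infty$, keeping the earlier bounds finite and the later ones infinite. If stage $j$ belongs to the minimizer, the resulting functions decrease pointwise. A decreasing limit commutes with every infimum. It also commutes with the supremum of upper semicontinuous functions over a compact set. Hence it passes through all earlier stages. For a stage of the maximizer, use increasing limits and lower semicontinuity. Applying this to each $j$ gives the formula. ∎

**THEOREM A.2.** *The value of a program with rational polyhedral data can be computed in polynomial time, for any number of stages.*

PROOF. Take finite bounds large enough that the boxes meet $C$ and $D$; bounds of polynomial bit length suffice. Every order of extrema gives a value between the sup-inf and the inf-sup. By the minimax theorem, $v(r)$ is therefore the saddle value of $B$ on the two truncated polyhedra.

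Dualize the inner minimization, as in Charnes [5]. This expresses $v(r)$ as the optimal value of a linear program in standard form. Its matrix does not depend on $r$. Its right side is affine in the maximizer's bounds, and its objective is affine in the minimizer's bounds.

Primal and dual feasibility of a basis are expressed by inequalities

$$\alpha_0+\alpha_1r_1+\dots+\alpha_sr_s\ge0.$$

By Cramer's rule, the $\alpha_i$ may be taken to be integers bounded by a number $\Delta$ of polynomial bit length, independent of the basis.

Choose an integer $M>2\Delta+1$ of polynomial bit length, so that boxes of radius $M$ meet $C$ and $D$. On the region

$$r_1\ge M,\qquad r_{j+1}\ge Mr_j,$$

each of the above affine functions has the sign of its last nonzero coefficient.

Compute a basis which is primal and dual feasible for $r_j=M^j$. It remains optimal throughout the region, and there it gives $v(r)$ as an explicit polynomial of degree at most two. If this polynomial is constant, that constant is its iterated limit. Otherwise the limit is $\pm\infty$, with the sign of the lexicographically leading coefficient for the order $r_s>\dots>r_1$. By Lemma A.1, this limit is $V_0$. ∎

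## REFERENCES

[1] S. Basu, R. Pollack and M.-F. Roy, "On the Betti numbers of sign conditions," Proc. Amer. Math. Soc. 133 (2005), 965-974.

[2] A. Ben-Tal and A. Nemirovski, "On polyhedral approximations of the second-order cone," Math. Oper. Res. 26 (2001), 193-205.

[3] M. Bernasconi, M. Castiglioni, A. Celli and A. Hollender, "Min-max optimization requires exponentially many queries," arXiv:2605.13806 (2026).

[4] J. M. Borwein and H. Wolkowicz, "Regularizing the abstract convex program," J. Math. Anal. Appl. 83 (1981), 495-530.

[5] A. Charnes, "Constrained games and linear programming," Proc. Natl. Acad. Sci. U.S.A. 39 (1953), 639-641.

[6] J. H. Davenport and J. Heintz, "Real quantifier elimination is doubly exponential," J. Symbolic Comput. 5 (1988), 29-35.

[7] J. Ferrante and C. Rackoff, "A decision procedure for the first order theory of real addition with order," SIAM J. Comput. 4 (1975), 69-76.

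[8] M. J. Fischer and M. O. Rabin, "Super-exponential complexity of Presburger arithmetic," SIAM-AMS Proc. 7 (1974), 27-41.

[9] A. Frank and É. Tardos, "An application of simultaneous Diophantine approximation in combinatorial optimization," Combinatorica 7 (1987), 49-65.

[10] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer-Verlag, Berlin, 1988.

[11] R. G. Jeroslow, "The polynomial hierarchy and a simple model for competitive analysis," Math. Programming 32 (1985), 146-164.

[12] A. Juditsky and A. Nemirovski, "On well-structured convex-concave saddle point problems and variational inequalities with monotone operators," arXiv:2102.01002 (2021).

[13] A. K. Lenstra, H. W. Lenstra, Jr. and L. Lovász, "Factoring polynomials with rational coefficients," Math. Ann. 261 (1982), 515-534.

[14] M. V. Marathe, H. B. Hunt III and S. S. Ravi, "The complexity of approximating PSPACE-complete problems for hierarchical specifications," Nordic J. Comput. 1 (1994), 275-316.

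[15] L. McLinden, *Minimax Problems, Saddle Functions and Duality*, MRC Technical Summary Report 1190, University of Wisconsin, Madison, 1972.

[16] H. Mirkil, "New characterizations of polyhedral cones," Canad. J. Math. 9 (1957), 1-4.

[17] M. V. Ramana, "An exact duality theory for semidefinite programming and its complexity implications," Math. Programming 77 (1997), 129-162.

[18] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, N.J., 1970.

[19] R. T. Rockafellar, "A dual approach to solving nonlinear programming problems by unconstrained optimization," Math. Programming 5 (1973), 354-373.

[20] W. J. Savitch, "Relationships between nondeterministic and deterministic tape complexities," J. Comput. System Sci. 4 (1970), 177-192.

[21] P. Schiele, E. Luxenberg and S. Boyd, "Disciplined saddle programming," arXiv:2301.13427 (2023).

[22] H. T. Siegelmann and E. D. Sontag, "On the computational power of neural nets," J. Comput. System Sci. 50 (1995), 132-150.

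[23] E. D. Sontag, "Real addition and the polynomial hierarchy," Inform. Process. Lett. 20 (1985), 115-120.

[24] S. P. Tarasov and M. N. Vyalyi, "Semidefinite programming and arithmetic circuit evaluation," Discrete Appl. Math. 156 (2008), 2070-2078.

[25] D. Yarotsky, "Error bounds for approximations with deep ReLU networks," Neural Networks 94 (2017), 103-114.
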